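# Accelerated Distributed Convex Optimization With State-Dependent Interactions and Unbounded Intercommunication Intervals

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper studies the minimization of an average of smooth local costs over a network whose doubly stochastic weights are unknown and may depend on time and on the agents' states. At each step an agent evaluates one gradient, transmits one vector, and observes only a weighted sum of the transmitted vectors. For a strongly convex average cost with condition number $\kappa$, an algorithm is given that converges at an accelerated geometric rate. Its error bound is halved after every $O(\sqrt\kappa\,\Lambda)$ time windows on which plain averaging would halve disagreement, where $\Lambda$ is a logarithmic factor. The windows may be arbitrarily long, and the local costs may be nonconvex. In particular, exact convergence with a rate is obtained under the connectivity assumptions of Alaviani and Elia, under which their diminishing step size iteration is shown to fail in general. The agents must know the curvature constants and an upper bound on their number. They exchange coded vectors instead of states, and their memory and arithmetic precision grow during the run.**

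***Index Terms*—Distributed optimization, acceleration, state-dependent networks, time-varying topologies, total asynchrony.**

## I. Introduction

Networks of sensors, robots and processors often have to minimize a sum of costs, each of which is known to a single agent. Much of the theory concerns how fast this can be done when the links change over time.

Most results assume *B-connectivity*: the links used in any $B$ consecutive steps form a connected graph. Under assumptions of this kind, subgradient methods converge [1], gradient tracking converges geometrically [2], and accelerated rates are available [3]–[5]. The communication complexity $O(\chi\sqrt\kappa\log(1/\varepsilon))$ of [5], where $\chi$ is a condition number of the network, is optimal among linear-span methods. The methods in [2]–[5] are tuned with a bound on the mixing time. Recent work on row-stochastic weights [6] and slowly varying networks [7] also restricts the switching.

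Less is known in the *totally asynchronous* regime [8], where links recur but no bound on the waiting time exists. The Fenchel dual gradient method [9] converges in this regime on undirected graphs, using strongly convex local costs and exact local minimization. Its rates require B-connectivity. Related dual ascent rates on time-varying graphs are given in [10]. Unbounded delays are treated in [11], where the limit is a fixed point of decentralized gradient descent and in general not the optimum, and in [12], where the agents update separate blocks of one decision vector.

Weights may also depend on the agents' *states*, as in the Cucker–Smale model [13]. Optimization with state-dependent link probabilities was studied in [14]. Alaviani and Elia [15] combined state-dependent weights with arbitrary switching. Their Theorem 1 asserts that a diminishing step size iteration finds the optimum when the local costs are smooth and strongly convex and a jointly connected family of graphs occurs infinitely often. Random switching is considered in [16]. Both papers leave convergence rates open, and [16] also asks whether strong convexity can be relaxed. Moreover, Example 1 below shows that the iteration of [15] can fail under the hypotheses of that theorem.

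**Contribution:** We give an algorithm that converges to the optimum under the network assumptions of [15], with the following additional properties.

1. The rate is geometric and depends on $\sqrt\kappa$. It is measured in the amount of mixing that the network has delivered, and its constants do not depend on how long that mixing took (Theorem 1).
2. For a given amount of weight across each cut, the number of connectivity windows needed is polynomial in both the network size and $\kappa$. On networks with a uniform spectral gap, the same algorithm attains the communication complexity of [5] up to logarithmic factors, without knowing the gap (Corollary 1).
3. Only the average cost has to be strongly convex. With $\kappa$ in place of $\sqrt\kappa$, a Polyak–Łojasiewicz inequality suffices (Theorem 2).

We are not aware of an earlier accelerated rate for agents that observe only weighted sums and have no bound on intercommunication times. In exchange, the agents need the strong convexity modulus and an upper bound on their number. They also transmit a coded vector instead of the state, and they need growing memory and precision (Remarks 3 and 4).

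Several ingredients are borrowed. We use Nesterov's method [17] with inexact gradients [18], quantization of gradient increments on a shrinking grid [19], and dynamic average consensus [20]. Packing integers so that a channel adds them digit by digit is familiar from computation over wireless channels [21]. Outputs that become correct without a termination test, and the rounding of averages to fractions with bounded denominators, appear in anonymous computation [22], [23]. Speculative execution with rollback is due to Jefferson [24]. Our contribution is to combine these ideas so that all iterations of the accelerated method share one averaging process, and to prove that wrong guesses never disturb the iterations already settled.

Sections II and III contain the preliminaries and the problem. Section IV presents the algorithm and its analysis. Examples are given in Section V and conclusions in Section VI.

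*Notations:* $\|\cdot\|$ is the Euclidean norm or its induced matrix norm, $\|\cdot\|_1$ is the vector 1-norm, and $\|\cdot\|_\infty$ is the largest absolute entry of a vector or array. $\mathbf 1_m$ is the all-ones vector and $J=\mathbf 1_m\mathbf 1_m^T/m$. Vectors $w_{i,t}\in\Re^n$, $i=1,\dots,m$, are collected as the rows of an $m\times n$ array $w_t$. A *window* $[T,t)$ is the set of times $T,\dots,t-1$.

## II. Preliminaries

A nonnegative square matrix is *doubly stochastic* if all its row and column sums equal one. For a sequence $W_0,W_1,\dots$ of such $m\times m$ matrices, $m\ge2$, put

$$\hat W_t=\tfrac12(I+W_t),\qquad \Phi(t,T)=\hat W_{t-1}\cdots\hat W_T,\qquad \Phi(T,T)=I.$$

**Definition 1:** $[T,t)$ is a *halving window* if $\|\Phi(t,T)-J\|\le1/2$. The largest number of disjoint halving windows in $[0,t)$ is denoted by $N_t$.

We have $\Phi(t,T)-J=(\Phi(t,r)-J)(\Phi(r,T)-J)$ for $T\le r\le t$, and each factor has norm at most one. Hence, if $[T,t)$ contains $N$ disjoint halving windows, then

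$$\|\Phi(t,T)-J\|\le2^{-N}.\tag{1}$$

Thus $N_t\to\infty$ exactly when averaging with the matrices $\hat W_t$ reaches consensus from every starting time and every starting vector.

**Definition 2:** A window *has flow* $\phi\in(0,1]$ if $\sum_r\sum_{i\in S,\,j\notin S}W_{ij,r}\ge\phi$ for every nonempty proper subset $S$ of $\{1,\dots,m\}$, where $r$ ranges over the window.

The next two lemmas adapt sorting arguments from [25] and [26], [27], respectively. They are proved in Appendices A and B.

**Lemma 1:** For every $T$, $\Phi(t,T)$ converges as $t\to\infty$. Moreover, if

$$\xi_{t+1}=\hat W_t\xi_t+(\hat W_t-I)e_t,\qquad\|e_t\|_\infty\le\delta\qquad(t\ge T),\tag{2}$$

then $\|\xi_t-\Phi(t,T)\xi_T\|_\infty\le(m-1)\delta$ for all $t\ge T$.

**Lemma 2:** If $[T,t)$ has flow $\phi$, then $\|\Phi(t,T)-J\|^2\le1-\phi/(2m^2)$.

**Definition 3:** Fix a positive integer $M$. A *digit* is a vector in $\Re^n$ whose entries are fractions with denominators at most $M$. Let $\mathrm{rd}(\zeta)$ be the digit obtained by rounding each entry of $\zeta$ to a nearest such fraction, with a fixed rule for ties. A digit $d$ *fits* $\zeta$ if

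$$\|\zeta-d\|_\infty\le\|\zeta-\mathrm{rd}(\zeta)\|_\infty+\frac1{2M^2}.$$

**Lemma 3:** (i) If $\|\zeta-\zeta'\|_\infty\le1/(4M^2)$, then $\mathrm{rd}(\zeta')$ fits $\zeta$.

(ii) If $d$ is a digit and $\|\zeta-d\|_\infty<1/(4M^2)$, then $d=\mathrm{rd}(\zeta)$, and no other digit fits $\zeta$.

*Proof:* The quantity $\|\zeta-\mathrm{rd}(\zeta)\|_\infty$ is the distance from $\zeta$ to the set of digits, so it is 1-Lipschitz. The triangle inequality gives (i). Distinct digits are at least $1/M^2$ apart. In (ii), every other digit is therefore farther than $3/(4M^2)$ from $\zeta$, while the threshold for fitting is below $3/(4M^2)$. ∎

## III. Problem Formulation

Agent $i\in\{1,\dots,m\}$ has a private cost $f_i:\Re^n\to\Re$ and a state $x_{i,t}\in\Re^n$. Every state is to converge to a solution of

$$\min_{s\in\Re^n}\ F(s):=\frac1m\sum_{i=1}^mf_i(s).\tag{3}$$

At time $t$, agent $i$ transmits one vector $w_{i,t}\in\Re^n$ and observes the *social term* $\sum_jW_{ij,t}w_{j,t}$. It does not observe the weights, the individual messages, or the set of active links. As in [15], arithmetic is exact and there is no delay or noise.

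**Assumption 1:** Every $W_t$ is doubly stochastic.

The matrix $W_t$ may depend in any way on time, on the states, and on the past of the run. All quantities in Section II refer to the matrices that actually occur. The model of [15] is the case $W_t=\mathcal W(x_t,\mathcal G_t)$, where $\mathcal G_t$ is the graph at time $t$.

**Assumption 2:** The agents know a common integer $M\ge m$.

**Assumption 3:** Each $\nabla f_i$ is $K$-Lipschitz. The average $F$ is $\rho$-strongly convex and $\nabla F$ is $L$-Lipschitz. The constants $0<\rho\le L\le K$ are known to the agents.

We write $\kappa=L/\rho$, and we denote the minimizer and minimum of $F$ by $s^*$ and $F^*$. In [15], each $f_i$ is $\rho$-strongly convex with a $K$-Lipschitz gradient, so one may take $L=K$.

**Remark 1:** If messages could be read separately and acknowledged, a synchronizer [28] could make the agents wait until each iteration of a centralized method is complete. The social term gives no such signal. For example, an isolated agent sees the same thing as an agent whose neighbors all agree with it.

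## IV. Main Results

Each agent keeps a list of digits. Digit $k\ge1$ is its current guess of the network average needed in iteration $k$ of Nesterov's method, and digit $0$ fixes the scale of the problem. We first describe what an agent computes from a list, and then how it revises the list.

Define the constants

$$\tau=\frac1{\sqrt\kappa},\quad q=1-\frac\tau4,\quad A=\Big\lceil\frac{12M\sqrt n\,K}{\rho}\Big\rceil,\quad\delta=\frac1{32M^3},\quad b=1+\frac A\delta,\quad\Lambda=\lceil2\log_2b\rceil.$$

Thus $\Lambda=O(\log(MnK/\rho))$. Let $Q$ round each entry of a vector to a nearest integer in $[-A,A]$, with a fixed rule for ties. Put $a_{i,0}=\lceil\|\nabla f_i(0)\|/\rho\rceil\mathbf 1_n$.

Given digits $d_0,d_1,\dots$, set

$$\hat R=\max\{1,\|d_0\|_\infty\},\qquad\Delta_k=\frac{\rho\hat Rq^k}{2\sqrt n},\qquad s_0=u_0=z_0=g_0=g_{i,0}=0.$$

Agent $i$ encodes its gradients by

$$a_{i,k+1}=Q\Big(\frac{\nabla f_i(s_k)-g_{i,k}}{\Delta_k}\Big),\qquad g_{i,k+1}=g_{i,k}+\Delta_ka_{i,k+1},\tag{4}$$

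and computes the points $s_k$ by

$$\begin{aligned}
g_{k+1}&=g_k+\Delta_kd_{k+1},\qquad u_{k+1}=s_k-g_{k+1}/L,\\
z_{k+1}&=(1-\tau)z_k+\tau s_k-(\tau/\rho)g_{k+1},\\
s_{k+1}&=\Pi_k\Big(\frac{u_{k+1}+\tau z_{k+1}}{1+\tau}\Big).
\end{aligned}\tag{5}$$

Here $\Pi_k$ is the projection onto the Euclidean ball with center $s_k$ and radius $4\hat Rq^k$. Both $s_k$ and $a_{i,k+1}$ depend on the digits only through $d_0,\dots,d_k$. The *contribution* of agent $i$ for a list $h=(d_0,\dots,d_{\nu-1})$ of length $\nu\ge0$ is

$$P_i(h)=\sum_{k=0}^{\nu}b^{-k}a_{i,k}.$$

**Algorithm 1:** Agent $i$ starts with an arbitrary state $x_{i,0}$, the empty list $h_{i,0}$, and $w_{i,0}=a_{i,0}$. At time $t$, with $h_{i,t}=(d_0,\dots,d_{\nu-1})$, it does the following.

1. *Average.* Compute
$$v_{i,t}=\tfrac12w_{i,t}+\tfrac12\sum_jW_{ij,t}w_{j,t}.\tag{6}$$
2. *Revise.* Form the *readings* $\zeta_k=b^k\big(v_{i,t}-\sum_{l<k}b^{-l}d_l\big)$ for $0\le k\le\nu$. Let $k$ be the first index below $\nu$ at which $d_k$ does not fit $\zeta_k$, and let $k=\nu$ if there is none. Set
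$$h_{i,t+1}=(d_0,\dots,d_{k-1},\mathrm{rd}(\zeta_k)).$$
3. *Update.* With $s_k$ computed from the new list, set
$$x_{i,t+1}=s_k,\qquad w_{i,t+1}=v_{i,t}+P_i(h_{i,t+1})-P_i(h_{i,t}).\tag{7}$$

If the quantities in (4) and (5) are stored with the list, each step needs one new gradient.

**Novelty:** Accelerated methods with an inner consensus loop, such as [3], must know when to stop that loop. Algorithm 1 never makes this decision. It proceeds on its guesses and discards the work that followed a guess which no longer fits. The guesses may change arbitrarily often during a long window. By Lemma 1, their effect on earlier digits is bounded by their size alone, regardless of the number of changes.

**Theorem 1:** Let Assumptions 1–3 hold, and put

$$R=\max\Big\{1,\ \frac1m\sum_{i=1}^m\big\lceil\|\nabla f_i(0)\|/\rho\big\rceil\Big\}.$$

Then Algorithm 1 has the following properties.

(i) Without any connectivity, every $x_{i,t}$ converges, and $\|x_{i,t}\|\le32m\sqrt\kappa R$ for $t\ge1$.

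(ii) For every integer $k\ge0$ and every time $t$ such that

$$N_t\ge\lceil\log_2R\rceil+(k+1)\Lambda,\tag{8}$$

we have

$$\max_i\|x_{i,t}-s^*\|\le18\sqrt\kappa\,R\Big(1-\frac1{4\sqrt\kappa}\Big)^k.\tag{9}$$

In particular, all states converge to $s^*$ if $N_t\to\infty$.

**Corollary 1:** Let Assumptions 1–3 hold, let $\varepsilon\in(0,1]$, and put $H=\sqrt\kappa\,\Lambda\log(2\kappa R/\varepsilon)$. All states are within $\varepsilon$ of $s^*$, and remain so,

(a) after $O(m^2H/\phi)$ disjoint windows of flow $\phi$, whatever their lengths;

(b) after $O(H/(1-\sigma))$ steps, if $\|W_t-J\|\le\sigma<1$ for all $t$.

The implied constants are absolute.

The next assumption collects the remaining network hypotheses of [15]. It allows individual weights to vanish at some states.

**Assumption 4:** $W_t=\mathcal W(x_t,\mathcal G_t)$, where $\mathcal G_t$ belongs to a finite set and each $\mathcal W(\cdot,\mathcal G)$ is continuous with doubly stochastic values. There is a set $\tilde K$ of graphs, each occurring infinitely often, such that $\sum_{\mathcal G\in\tilde K}\mathcal W(x,\mathcal G)$ is irreducible for every $x$.

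Call a window an *epoch* if every graph of $\tilde K$ occurs in it, and let $E_t$ be the largest number of disjoint epochs in $[0,t)$. Define

$$\phi(x)=\min\Big\{1,\ \min_S\sum_{\mathcal G\in\tilde K}\ \sum_{i\in S,\,j\notin S}\mathcal W_{ij}(x,\mathcal G)\Big\}>0,$$

where $S$ ranges over nonempty proper sets of agents. Let $x^*$ be the configuration in which every state equals $s^*$.

**Corollary 2:** Under Assumptions 1–4, $x_t\to x^*$. Moreover, for a finite constant $C$ that depends on the run,

$$\max_i\|x_{i,t}-s^*\|\le C\exp\Big(-\frac{\phi(x^*)\,E_t}{28\,m^2\Lambda\sqrt\kappa}\Big)\qquad\text{for all }t.$$

**Remark 2:** In Corollary 1(b), $1/(1-\sigma)$ plays the role of $\chi$ in [5]. Our $\kappa$ belongs to the average cost, and the local constant $K$ enters only through $\Lambda$. Since Algorithm 1 rounds, it is not a linear-span method. We therefore use the lower bound of [5] only as a benchmark, and we do not claim optimality among all algorithms.

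For the proof, define the *true digits* recursively by

$$d_k^*=\frac1m\sum_{i=1}^ma_{i,k}^*,$$

where $a_{i,0}^*=a_{i,0}$ and $a_{i,k}^*$ is computed from $d_0^*,\dots,d_{k-1}^*$. They are digits because $m\le M$. They do not depend on the weights, and they give $\hat R=R$. Let $s_k^*$ be the corresponding points in (5).

**Lemma 4:** For the true digits and all $k\ge0$:

(i) $\|g_{k+1}-\nabla F(s_k^*)\|\le\rho Rq^k/4$;

(ii) $\|s_k^*-s^*\|\le2Rq^k$.

*Proof:* We write $s_k$ for $s_k^*$.

(i) We show by induction that the entries of the argument of $Q$ in (4) lie in $[-A,A]$, which gives

$$\|g_{i,k+1}-\nabla f_i(s_k)\|_\infty\le\Delta_k/2.\tag{10}$$

For $k=0$, the bound $\|\nabla f_i(0)\|\le m\rho R$ shows that these entries have modulus at most $2m\sqrt n\le A$. For $k\ge1$, the projection in (5), the induction hypothesis and $q\ge3/4$ bound their modulus by

$$\frac{4KRq^{k-1}+\Delta_{k-1}/2}{\Delta_k}=\frac{8\sqrt nK/\rho+1/2}{q}\le A.$$

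This proves (10). The true digits satisfy $g_k=\frac1m\sum_ig_{i,k}$. Averaging (10) bounds the error in (i) by $\sqrt n\Delta_k/2=\rho Rq^k/4$.

(ii) We use the standard potential of Nesterov's method,

$$V(u,z)=\Big(\tfrac2\rho\big(F(u)-F^*\big)+\|z-s^*\|^2\Big)^{1/2}.$$

It bounds both $\|u-s^*\|$ and $\|z-s^*\|$.

First consider a step with an exact gradient. Let $s=(u+\tau z)/(1+\tau)$, $g=\nabla F(s)$, $c=(1-\tau)z+\tau s$, $u^+=s-g/L$ and $z^+=c-(\tau/\rho)g$. Then

$$F(u^+)\le F(s)-\frac{\|g\|^2}{2L},\qquad\frac\rho2\|z^+-s^*\|^2=\frac\rho2\|c-s^*\|^2-\tau\langle g,c-s^*\rangle+\frac{\|g\|^2}{2L}.$$

Since $\tau(c-s^*)=\tau(s-s^*)+(1-\tau)(s-u)$, strong convexity gives

$$\tau\langle g,c-s^*\rangle\ge\tau\Big(F(s)-F^*+\frac\rho2\|s-s^*\|^2\Big)+(1-\tau)\big(F(s)-F(u)\big).$$

Also $\|c-s^*\|^2\le(1-\tau)\|z-s^*\|^2+\tau\|s-s^*\|^2$. Combining these relations yields

$$V(u^+,z^+)^2\le(1-\tau)V(u,z)^2.\tag{11}$$

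Now let the gradient have an error of norm $\omega$. The descent lemma and the inequality $\|\nabla F\|^2\le2L(F-F^*)$ show that $\sqrt{F-F^*}$ is $\sqrt{L/2}$-Lipschitz. Hence each of $\sqrt{2(F(u^+)-F^*)/\rho}$ and $\|z^+-s^*\|$ changes by at most $\tau\omega/\rho$, and $V(u^+,z^+)$ changes by at most $\sqrt2\,\tau\omega/\rho$.

We claim that $V(u_k,z_k)\le2Rq^k$ and $s_k=(u_k+\tau z_k)/(1+\tau)$, which together imply (ii). For $k=0$, strong convexity and $\|\nabla F(0)\|\le\rho R$ give $V(0,0)\le\sqrt2R$. If the claim holds at $k$, then (11) and part (i) give

$$V(u_{k+1},z_{k+1})\le\Big(1-\frac\tau2\Big)2Rq^k+\frac{\sqrt2}4\tau Rq^k\le2Rq^{k+1}.$$

Both $s_k$ and $(u_{k+1}+\tau z_{k+1})/(1+\tau)$ are then within $2Rq^k$ of $s^*$. So $\Pi_k$ leaves the latter point unchanged, and the claim holds at $k+1$. ∎

**Proof of Theorem 1:** The proof has three steps.

*Step 1:* Every position of every list eventually stops changing, and (i) holds.

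*Step 2:* Under (8), every list begins with $d_0^*,\dots,d_k^*$.

*Step 3:* Such a list gives a state that satisfies (9).

We begin with some facts used throughout. For any list, the projections in (5) give

$$\|s_l-s_k\|\le\frac{4\hat Rq^k}{1-q}=16\sqrt\kappa\,\hat Rq^k\qquad(l\ge k).\tag{12}$$

Put $p_{i,t}=P_i(h_{i,t})$ and $y_t=w_t-p_t$. By (6) and (7),

$$y_0=0,\qquad y_{t+1}=v_t-p_t=y_t+(\hat W_t-I)w_t,\qquad\sum_iy_{i,t}=0.\tag{13}$$

Say that the lists are *$k$-settled from $T$* if, for all $t\ge T$, every list has at least $k$ digits and its first $k$ digits do not change. These digits may differ between agents. The lists are $0$-settled from $0$.

A digit that does not fit its reading is replaced by a different one. Hence, when the lists are $k$-settled from $T$, every revision at a time $t\ge T$ passes the first $k$ digits and reaches position $k$.

In this situation $p_i^k=\sum_{l\le k}b^{-l}a_{i,l}$ is constant for $t\ge T$. Define

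$$e_t=b^k(p_t-p^k),\qquad\xi_t=b^k(y_t+p^k).$$

The range of $Q$ gives $\|e_t\|_\infty\le A/(b-1)=\delta$, whatever the later digits are. Since $b^kw_t=\xi_t+e_t$, (13) shows that $\xi_t$ satisfies (2) and that

$$b^kv_t=\xi_{t+1}+e_t\qquad(t\ge T).\tag{14}$$

*Step 1.* Suppose the lists are $k$-settled from $T$. By (14) and Lemma 1,

$$\|b^kv_t-\Phi(t+1,T)\xi_T\|_\infty\le m\delta,\tag{15}$$

and $\Phi(t+1,T)\xi_T$ converges. The reading $\zeta_k$ of agent $i$ differs from $b^kv_{i,t}$ by a constant. After some time, any two of its values therefore differ by at most $3m\delta\le1/(4M^2)$ in each entry.

By Lemma 3(i), a digit written at position $k$ after that time is never replaced. If the position is empty, it is filled at the next step. Thus the lists are $(k+1)$-settled from some time, and by induction this holds for every $k$.

Once positions $0,\dots,k$ of its list are fixed, (12) confines $x_{i,t}$ to a fixed ball of radius $16\sqrt\kappa\hat Rq^k$. Here $\hat R$ is determined by the agent's final digit $d_0$. Since $k$ is arbitrary, $x_{i,t}$ is a Cauchy sequence.

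Finally, (15) with $k=T=0$ gives $\|v_t\|_\infty\le mR+m\delta$ for all $t$. Rounding moves an entry by at most $1/2$, so every list that occurs has $\hat R\le2mR$. Applying (12) with $k=0$ completes the proof of (i).

*Step 2.* Assume (8). Choose $0=T_0<T_1<\dots<T_{k+1}\le t$ so that $[T_0,T_1)$ contains $\lceil\log_2R\rceil+\Lambda$ disjoint halving windows and every later $[T_l,T_{l+1})$ contains $\Lambda$ of them. Put $B_0=bR$ and $B_l=b$ for $l\ge1$. By (1),

$$B_l\|\Phi(r,T_l)-J\|\le1/b\qquad(r\ge T_{l+1},\ 0\le l\le k).\tag{16}$$

Define

$$\theta^l_{i,r}=b^l\Big(y_{i,r}+\sum_{l'\le l}b^{-l'}(a^*_{i,l'}-d^*_{l'})\Big).$$

By (13), $\sum_i\theta^l_{i,r}=0$. Also

$$\theta_{i,r}^{l+1}=b\,\theta_{i,r}^l+a_{i,l+1}^*-d_{l+1}^*.\tag{17}$$

We prove two statements by induction on $l=0,\dots,k+1$:

(a) at all times $r\ge T_l$, every list begins with $d_0^*,\dots,d_{l-1}^*$;

(b) $\|\theta^l_{T_l}\|_\infty\le B_l$.

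For $l=0$, (a) is vacuous. The entries of $a_{i,0}$ and $d_0^*$ lie in $[0,mR]$, which gives (b).

Suppose (a) and (b) hold for some $l\le k$. The lists are then $l$-settled from $T_l$. The array $\theta_r^l$ differs from the corresponding $\xi_r$ by a constant array with equal rows, so it also satisfies (2). Its columns sum to zero. Hence (b) and (16) give

$$\|\Phi(r,T_l)\theta_{T_l}^l\|_\infty\le\sqrt m/b\le\delta\qquad(r\ge T_{l+1}),$$

where we used $b\delta\ge A\ge\sqrt m$. By Lemma 1,

$$\|\theta_r^l\|_\infty\le m\delta\qquad(r\ge T_{l+1}).\tag{18}$$

By (a), (14) and (18), the reading $\zeta_l$ of agent $i$ at any time $r\ge T_{l+1}-1$ satisfies

$$\|\zeta_l-d_l^*\|_\infty=\|\theta_{i,r+1}^l+e_{i,r}\|_\infty\le(m+1)\delta<\frac1{4M^2}.\tag{19}$$

By Lemma 3(ii), the revision at such a time keeps $d_l^*$ if it is already at position $l$, and writes it there otherwise. This proves (a) for $l+1$. From (17) and (18),

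$$\|\theta^{l+1}_{T_{l+1}}\|_\infty\le bm\delta+2A\le b,$$

which is (b) for $l+1$. The case $l=k+1$ of (a) is the assertion of Step 2.

*Step 3.* Under (8), the list $h_{i,t}$ begins with $d_0^*,\dots,d_k^*$. So it has $\hat R=R$ and $s_k=s_k^*$. The state $x_{i,t}$ is the last point computed from this list. By (12) and Lemma 4(ii),

$$\|x_{i,t}-s^*\|\le16\sqrt\kappa Rq^k+2Rq^k\le18\sqrt\kappa Rq^k.$$

This completes the proof of Theorem 1. ∎

**Proof of Corollary 1:** By (8) and (9), $O(H)$ disjoint halving windows suffice. In case (a), Lemma 2 and $e^{-3/2}<1/4$ show that any window containing $\lceil3m^2/\phi\rceil$ disjoint windows of flow $\phi$ is a halving window. In case (b), $\|\hat W_t-J\|\le(1+\sigma)/2$, so any $\lceil2/(1-\sigma)\rceil$ consecutive steps form a halving window. ∎

**Proof of Corollary 2:** By Theorem 1(i), $x_t$ has a limit $\bar x$. By continuity, there is a time $t_0$ such that $\mathcal W(x_t,\mathcal G)\ge\frac12\mathcal W(\bar x,\mathcal G)$ entrywise for all $t\ge t_0$ and $\mathcal G\in\tilde K$. Every epoch starting at or after $t_0$ therefore has flow $\phi(\bar x)/2$.

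By the preceding proof, any window containing $\lceil6m^2/\phi(\bar x)\rceil\le7m^2/\phi(\bar x)$ disjoint epochs of this kind is a halving window. Hence

$$N_t\ge\frac{\phi(\bar x)(E_t-t_0)}{7m^2}-1\longrightarrow\infty.$$

Theorem 1(ii) gives $\bar x=x^*$. Taking the largest $k$ allowed by (8), and using $q\le e^{-1/(4\sqrt\kappa)}$, gives the rate. The finitely many times at which no $k$ is allowed are absorbed in $C$. ∎

Convexity can be replaced by the Polyak–Łojasiewicz inequality (see [29]), at the cost of acceleration.

**Theorem 2:** Let Assumptions 1–3 hold with strong convexity replaced by the following condition: $F$ attains its minimum $F^*$, and $\|\nabla F(s)\|^2\ge2\rho(F(s)-F^*)$ for all $s$. Run Algorithm 1 with $q=1-1/(4\kappa)$ and with $s_{k+1}=\Pi_k(u_{k+1})$ in (5). Then there is a minimizer $s^*$, independent of the weights, such that (8) implies

$$\max_i\|x_{i,t}-s^*\|\le32\kappa Rq^k.$$

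*Proof:* Lemma 4(i) and Step 2 do not use convexity or the point being projected, so they remain valid. The bound in (12) becomes $16\kappa\hat Rq^k$.

For the true digits, put $D_k=\frac2\rho(F(s_k^*)-F^*)$. Then $D_0\le R^2$. Suppose $D_k\le R^2q^{2k}$. We have $\|\nabla F(s_k^*)\|\le\sqrt{L\rho D_k}\le LRq^k$, so $\|g_{k+1}\|/L\le\frac54Rq^k$ and the projection is inactive. The descent lemma gives

$$F(s_{k+1}^*)\le F(s_k^*)-\frac{\|\nabla F(s_k^*)\|^2}{2L}+\frac{\|g_{k+1}-\nabla F(s_k^*)\|^2}{2L}.$$

Therefore

$$D_{k+1}\le\Big(1-\frac1\kappa+\frac1{16\kappa}\Big)R^2q^{2k}\le R^2q^{2k+2}.$$

By (12), $s_k^*$ converges, and its limit $s^*$ is a minimizer because $D_k\to0$. Under (8), both $x_{i,t}$ and $s^*$ are within $16\kappa Rq^k$ of $s_k^*$. ∎

**Remark 3 (memory and precision):** A list has at most $t$ digits at time $t$. Suppose (6) is computed with errors whose partial sums over time are at most $\delta b^{-k}$ in every entry. Absorbing these sums into $p_t$ doubles the bound on the perturbations in (2) and (14) at positions $l\le k$. The bound in (19) becomes $(2m+1)\delta<1/(4M^2)$, and statement (b) of Step 2 still holds. So Theorem 1(ii) remains valid for this $k$.

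It therefore suffices to compute (6) to $O((k+1)\Lambda+\log t)$ binary places up to time $t$. Apart from the term $\log t$, this exceeds the number of correct binary places in the answer by a factor of order $\sqrt\kappa\Lambda$.

**Remark 4 (labels instead of $M$):** For Theorem 1(ii), Assumption 2 can be dropped if each agent knows its own index and transmits one more scalar. The agents average the numbers $2i-1$, whose mean is $m$, using $\hat W_t$. Each uses the integer nearest to its current value as $M$. When that integer changes, it empties its list and corrects $w_i$ by the change in its contribution, as in (7).

After $\lceil\log_2(4m^{3/2})\rceil$ halving windows, all agents use $M=m$ permanently. Since $\|p_t-p^0\|_\infty\le1$ throughout, Lemma 1 gives $\|\theta_t^0\|_\infty\le2mR\le bR$, and Step 2 can start at that time. Only this number of windows has to be added to (8).

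## V. Numerical Examples

Both examples are evaluated analytically.

**Example 1 (Failure of Diminishing Step Sizes):** The iteration of [15] is

$$x_{i,t+1}=\alpha_t\big(x_{i,t}-\beta\nabla f_i(x_{i,t})\big)+(1-\alpha_t)\Big((1-\eta)x_{i,t}+\eta\sum_jW_{ij,t}x_{j,t}\Big),\tag{20}$$

where $\alpha_t\in[0,1]$, $\alpha_t\to0$, $\sum_t\alpha_t=\infty$, $\beta\in(0,2/K)$ and $\eta\in(0,1)$.

Take two agents with $f_1(s)=\frac12(s-1)^2$ and $f_2(s)=\frac12(s+1)^2$, so that $s^*=0$. Use two graphs, with weight matrices $I$ and $J$, and put $c=(1,-1)^T$. While $W_t=I$, (20) gives

$$x_{t+1}-c=(1-\alpha_t\beta)(x_t-c).$$

From any time and any state, the iterate therefore comes within $1/2$ of $c$ in finitely many steps. When it does, apply $J$ once, and repeat.

The resulting switching sequence satisfies all the hypotheses of [15, Theorem 1], but $x_t$ does not converge to $0$. The proof in [15] infers convergence from boundedness and $\|x_{t+1}-x_t\|\to0$ in its Step 2, and this inference is not valid.

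On the same sequence, each occurrence of $J$ is a halving window. By Theorem 1, Algorithm 1 converges geometrically in the number of these occurrences.

**Example 2 (Warehouse Robots With Partial Information):** As in [15], take 20 robots in the plane, connected in a path, with weight $0.25/(1+\|x_i-x_j\|^2)$ on an active link. Let the links be activated one at a time, in any order in which each recurs. Suppose robot $i$ has information about the delivery point in one direction only:

$$f_i(s)=\tfrac12\big(s^1\cos(\pi i/20)+s^2\sin(\pi i/20)-c_i\big)^2,\qquad s=(s^1,s^2).$$

No $f_i$ is strongly convex, but $\nabla^2F=\frac12I$. With $M=20$, $K=1$ and $L=\rho=1/2$, we obtain $A=679$, $b=173{,}824{,}001$ and $\Lambda=55$.

Corollary 2 applies with $\phi(x^*)=1/4$. Every robot is within $18R(3/4)^k$ of the optimum once $N_t\ge\lceil\log_2R\rceil+55(k+1)$.

## VI. Conclusion

An accelerated algorithm has been given for smooth distributed optimization with a strongly convex average cost over unknown, state-dependent, doubly stochastic networks. Its rate is governed by the mixing that the network delivers and does not depend on the time between communications. It reaches the optimum under the connectivity assumptions of [15], and it provides a rate in the setting where [15] and [16] left this open.

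The algorithm relies on a bound on the number of agents, on coded messages, and on growing memory and precision. We do not know whether the same rate is possible when agents transmit only their states, or whether the factor $\Lambda$ can be removed.

## Appendix A

*Proof of Lemma 1:* For $v\in\Re^m$, let $S_k(v)$ be the sum of its $k$ largest entries. This function is sublinear and invariant under permutations. By Birkhoff's theorem, it does not increase when $v$ is multiplied by a doubly stochastic matrix.

Let $\hat W=\frac12(I+W)$ with $W$ doubly stochastic, and label the entries so that $v_1\ge\dots\ge v_m$. For $k<m$, put $\gamma_k=v_k-v_{k+1}$ and let $\chi_k$ be the indicator vector of $\{1,\dots,k\}$. Then $v=v_m\mathbf 1_m+\sum_k\gamma_k\chi_k$.

The first $k$ entries of $\hat W\chi_k$ lie in $[\frac12,1]$, the others lie in $[0,\frac12]$, and all entries sum to $k$. Hence

$$S_k(\hat W\chi_k)=k-\tfrac12\|(\hat W-I)\chi_k\|_1.$$

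The entries of $v-\gamma_k\chi_k$ are still nonincreasing, so $S_k(v-\gamma_k\chi_k)=S_k(v)-k\gamma_k$. Sublinearity gives

$$S_k(\hat Wv)\le S_k(v-\gamma_k\chi_k)+\gamma_kS_k(\hat W\chi_k)=S_k(v)-\tfrac12\gamma_k\|(\hat W-I)\chi_k\|_1.$$

Summing over $k$ and using the triangle inequality, we obtain

$$\|\hat Wv-v\|_1\le2\sum_{k=1}^{m-1}\big(S_k(v)-S_k(\hat Wv)\big).\tag{21}$$

A probability vector satisfies $k/m\le S_k\le1$. So if it is multiplied successively by matrices of the form $\hat W$, (21) telescopes, and its total variation in the 1-norm is at most $2\sum_{k<m}(1-k/m)=m-1$.

Applied to the columns of $\Phi(t,T)$ as $t$ increases, this bound proves convergence. It also applies to each row of $\Phi(t,r)$ as $r$ decreases from $t$ to $T$, because $\Phi(t,r)^T=\hat W_r^T\Phi(t,r+1)^T$. The second assertion now follows from

$$\xi_t-\Phi(t,T)\xi_T=\sum_{r=T}^{t-1}\big(\Phi(t,r)-\Phi(t,r+1)\big)e_r.\qquad∎$$

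## Appendix B

*Proof of Lemma 2:* Let $v_T\in\Re^m$ have zero sum, with entries labeled in nonincreasing order, and let $v_{r+1}=\hat W_rv_r$. Since $\|W_r\|\le1$,

$$\|v_r\|^2-\|v_{r+1}\|^2\ge\frac14\sum_{i,j}W_{ij,r}(v_{i,r}-v_{j,r})^2.\tag{22}$$

For $k<m$, let $\psi_k$ be the projection of $\Re$ onto $[v_{k+1,T},v_{k,T}]$, and let $\gamma_k$ be the length of this interval. Define

$$D_k=\frac14\sum_{r=T}^{t-1}\sum_{i,j}W_{ij,r}\,|v_{i,r}-v_{j,r}|\,|\psi_k(v_{i,r})-\psi_k(v_{j,r})|.$$

The intervals have disjoint interiors, so (22) gives $\sum_kD_k\le\|v_T\|^2-\|v_t\|^2$.

Fix $k$ with $\gamma_k>0$, and let $S=\{1,\dots,k\}$. Put

$$\Gamma_r=\min_{i\in S}\psi_k(v_{i,r})-\max_{j\notin S}\psi_k(v_{j,r}),$$

so that $\Gamma_T=\gamma_k$. Let $X_r$ be the sum of $W_{ij,r}|v_{i,r}-v_{j,r}|$ over ordered pairs with exactly one index in $S$.

For $i\in S$ we have

$$v_{i,r+1}\ge\min_{j\in S}v_{j,r}-\frac12\sum_{j\notin S}W_{ij,r}|v_{i,r}-v_{j,r}|,$$

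and the symmetric upper bound holds outside $S$. Since $\psi_k$ is nondecreasing and 1-Lipschitz, $\Gamma_{r+1}\ge\Gamma_r-X_r/2$.

Let $t'$ be the first time in $[T,t)$ with $\Gamma_{t'}<\gamma_k/2$, and let $t'=t$ if there is none. In the first case, $\sum_{T\le r<t'}X_r\ge\gamma_k\ge\phi\gamma_k$. In the second case, the total weight across the cut in both directions is at least $2\phi$, and every difference across it is at least $\gamma_k/2$. So again $\sum_{T\le r<t'}X_r\ge\phi\gamma_k$.

Since $\Gamma_r\ge\gamma_k/2$ for $r<t'$, it follows that $D_k\ge\phi\gamma_k^2/8$. Finally, $v_T$ has zero sum and range $\sum_k\gamma_k$, so

$$\|v_T\|^2\le\frac m4\Big(\sum_k\gamma_k\Big)^2\le\frac{m^2}4\sum_k\gamma_k^2.$$

Therefore $\|v_T\|^2-\|v_t\|^2\ge\phi\|v_T\|^2/(2m^2)$. ∎
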